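\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\xstar}{x^*}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Trace}{\textup{\textsc{Trace}}}
\newcommand{\Locate}{\textup{\textsc{Locate}}}
\newcommand{\Refine}{\textup{\textsc{Refine}}}

\title{Stochastic Approximation without a Common Norm:\\ Near-Minimax Mean-Square and Sub-Gaussian Concentration Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

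\begin{document}
\maketitle

\begin{abstract}
Finite-time bounds for contractive stochastic approximation (SA) assume that the map contracts one fixed norm. For an arbitrary norm and contraction factor $\lambda$, they require a number of samples cubic in $1/(1-\lambda)$. We remove the common norm. We assume only that each Jacobian is a $\lambda$-contraction in a norm of its own, which has bounded distortion, may change from point to point, and is not known to the algorithm. The mean dynamics of such a map can have periodic orbits, so Lyapunov drift arguments do not apply. We show that in every fixed dimension $d$, under multiplicative martingale noise of level $\sigma$, the minimax number of samples needed for a small mean-square error $\epsilon^2$ is
\[
\frac{\sigma^2}{(1-\lambda)^2\epsilon^2}\,\log^{d-1}\frac1{1-\lambda}
\]
as $\lambda\to1$, up to one factor of $\log\log\frac1{1-\lambda}$. The lower bound holds even if all the local norms are arbitrarily close to the max norm. The upper bound applies to ordinary contractions in every norm, where the standard iteration can need cubically many samples however its stepsizes are chosen. It comes with a maximal sub-Gaussian concentration bound that needs only finite variance. The algorithm explores the graph of the map along the faces of randomly shifted grids. Its analysis shows that any region invisible from low-dimensional faces uses up a fixed amount of a Jacobian minor, and that the total available is bounded.
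\end{abstract}

\noindent\textbf{Keywords:} stochastic approximation; minimax rate; concentration bound; multiplicative noise; Markus--Yamabe condition

\section{Introduction}
Stochastic approximation (SA) seeks the fixed point $\xstar$ of a map $f$ that can only be observed with noise \citep{Borkar}. Its finite-time theory is most complete when $f$ is a $\lambda$-contraction in some norm. Applications in reinforcement learning require this norm to be arbitrary, and require the noise to be multiplicative, so that it may grow with the iterate. \citet{Chandak} recently gave an elementary treatment of this setting. It yields a mean-square error of order $\sigma^2(1-\lambda)^{-3}/k$ after $k$ samples, and a maximal sub-Gaussian bound of the same order up to a logarithm.

The iteration analyzed there never evaluates the norm. The norm appears only in the proof, and the concentration bound depends on it only through its distortion relative to the max norm. This suggests asking whether a single norm is needed at all. Suppose that every linearization of $f$ is a contraction in some norm of bounded distortion, but that the norm varies with the point. Each linearized problem is then easy, and the natural statistical benchmark is $\sigma^2(1-\lambda)^{-2}/k$. How hard is the nonlinear problem?

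Existing methods do not answer this. Stability of all linearizations is the hypothesis of the Markus--Yamabe conjecture \citep{MY}, and that conjecture is false: the mean dynamics can have a periodic orbit \citep{BL}. There is then no strict Lyapunov function for the standard iteration. Cutting methods for contractions \citep{CLY,HLSW} use the common norm to decide which points to discard. For general Lipschitz maps, the number of exact evaluations needed is already a power of the inverse accuracy that grows with the dimension \citep{HPV}.

We show that the nonlinear problem costs only a power of a logarithm more than the benchmark, and we identify that power.

\subsection{Our Contributions}
Write $\ell=\log\frac{e}{1-\lambda}$, and regard the dimension $d$ and the distortion $\kappa$ as fixed.
\begin{itemize}
\item \textbf{The minimax rate without a common norm.} For small $\epsilon$, a mean-square error of $\epsilon^2$ can be reached with $O\big(\sigma^2(1-\lambda)^{-2}\epsilon^{-2}\ell^{d-1}\log(e\ell)\big)$ samples (Theorem~\ref{thm:mse}). For every $\kappa>1$, every algorithm needs $\Omega\big(\sigma^2(1-\lambda)^{-2}\epsilon^{-2}\ell^{d-1}\big)$ samples (Theorem~\ref{thm:lower}).
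\item \textbf{Maximal sub-Gaussian concentration.} The upper rate holds at all times simultaneously with probability $1-\delta$, at the cost of a factor $\log((k+2)/\delta)$ (Theorem~\ref{thm:conc}). The noise need not be bounded.
\item \textbf{A method that needs no drift inequality.} The graph of $g=\mathrm{id}-f$ can be parametrized by $x+tg(x)$ for every $t\ge0$. An algorithm can therefore check whether it has seen all of a piece of the graph: it checks whether its observations cover a cube of parameters. We prove that a piece invisible from the $(m-1)$-dimensional faces of a grid carries a large integral of Jacobian minors of order at least $m$. Such pieces are so rare that random $m$-dimensional faces meet only a bounded number of them per scale, on average. Each added dimension thus costs one binary search.
\end{itemize}
The constants grow quickly with $d$. The results identify the statistical difficulty of the problem in fixed dimension, and the algorithm is not meant for large state spaces.

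\subsection{Related Work}
\paragraph{Noisy evaluations.} Mean-square bounds for arbitrary norm contractions were obtained by \citet{CMSS}. Concentration under multiplicative noise was studied in \citep{CMZ,AMZ,Chandak}, the last of which builds on the noise averaging of \citet{BravoCominetti}. For nonsmooth norms such as the max norm, the mean-square bounds are cubic in $1/(1-\lambda)$, as is the bound for the stochastic Halpern iteration \citep{BravoContreras}. Variance reduction improves on this when one random operator can be evaluated at several points \citep{Mou}; see also \citep{Diakonikolas}. We use no such access. The quadratic lower bound for affine maps is a standard two-point argument; see \citep{Shehu}. All of these upper bounds rely on a common norm or Lyapunov function.

\paragraph{Exact evaluations.} For max-norm contractions of the cube, $O(d\log(1/\epsilon))$ evaluations give residual $\epsilon$ \citep{CLY}, and this is nearly tight \citep{DGM}. Polynomial query and time bounds are known for all fixed $\ell_p$ norms \citep{HLSW,FanKim}. For a known $\ell_p$ norm, running such methods on minibatches is the natural route to a near-quadratic sample bound, and we claim no improvement in that case. \citet{HLS} find roots with polylogarithmically many evaluations under coordinatewise monotonicity conditions. We know of no earlier polylogarithmic bound under our assumption, even without noise.

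\paragraph{Sources of the techniques.} The parametrization by $x+tg(x)$ is due to \citet{Minty} for monotone maps, and \citet{AA} used it to study the area and Jacobian minors of monotone graphs. Invertibility of maps whose Jacobians avoid negative eigenvalues is studied in \citep{KO}. Shifted grid skeleta come from the Federer--Fleming deformation theorem \citep{Federer}, and recursion over faces is classical in the computation of topological degree \citep{Stenger}. Our lower bound nests binary searches, in the spirit of the planar construction of \citet{EPRY} for Tarski fixed points. It uses Bernoulli masking as in \citep{Arjevani}. Boosting confidence by medians is standard \citep{NY}.

\subsection{Outline and Notation}
Section~\ref{sec:results} states the model and the results. Section~\ref{sec:outline} gives the algorithm and reduces the theorems to a series of lemmas. Section~\ref{sec:conclusions} discusses extensions, and the appendices contain the proofs.

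We write $\|\cdot\|$ for the max norm on $\RR^d$ and for the induced matrix norm. The set $B(c,\rho)=\{x:\|x-c\|\le\rho\}$ is the cube of radius $\rho$ about $c$. A norm $\|\cdot\|_c$ has \emph{distortion} at most $\kappa$ if $a\|y\|\le\|y\|_c\le\kappa a\|y\|$ for some $a>0$ and all $y$. We put $\lambda'=1-\lambda$. The letter $C$ denotes constants that depend only on $d$ and $\kappa$ and may change between occurrences.

\section{Problem Formulation and Results}\label{sec:results}
At time $k\ge0$, an algorithm chooses a point $x_k\in\RR^d$ and observes the sample $f(x_k)+M_{k+1}$. It may use random draws that are independent of the past. The standard iteration
\begin{equation}\label{eq:SA}
x_{k+1}=x_k+\beta_k\big(f(x_k)-x_k+M_{k+1}\big)
\end{equation}
is one such algorithm.

Let $\partial f(x)$ be Clarke's generalized Jacobian, the convex hull of all limits of Jacobians of $f$ at points tending to $x$. For a $C^1$ map it is $\{Df(x)\}$.

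\begin{assumption}[Pointwise contraction]\label{as:f}
The map $f:\RR^d\to\RR^d$ is locally Lipschitz. There are $\lambda\in(0,1)$ and $\kappa\ge1$ such that, for every $x$, each $A\in\partial f(x)$ is a $\lambda$-contraction in some norm of distortion at most $\kappa$. The norm may depend on $x$ and on $A$.
\end{assumption}

Equivalently, each such $A$ satisfies $\|A^n\|\le\kappa\lambda^n$ for all $n\ge0$; for the converse direction, use the norm $\sup_n\lambda^{-n}\|A^ny\|$. A $\lambda$-contraction in any fixed norm satisfies the assumption, and $\kappa^2$ is then the constant $\zeta_2$ of \citet{Chandak}. Lemma~\ref{lem:minty} below shows that $f$ has a unique fixed point $\xstar$.

\begin{assumption}[Multiplicative noise]\label{as:noise}
Let $\FF_k$ be generated by everything observed or drawn up to and including the choice of $x_k$. For all $k\ge0$,
\[
\EE[M_{k+1}\mid\FF_k]=0,\qquad \EE\big[\|M_{k+1}\|^2\mid\FF_k\big]\le\sigma^2(1+\|x_k\|^2).
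\]
\end{assumption}

Our algorithms are given $d,\kappa,\lambda,\sigma$ and a bound $R\ge\|x^*\|$. This bound may be crude, since it affects only the transient terms. They are given none of the local norms. Define
\[
\ell=\log\frac{e}{\lambda'},\qquad
\Gamma=\frac{\ell^{d-1}\log(e\ell)}{\lambda'^2},\qquad
\tau=\ell^{3d}+\sigma^2\Gamma,\qquad
\sigma_*^2=\sigma^2(1+\|\xstar\|^2).
\]

\subsection{Mean-Square Error Bound}
\begin{theorem}\label{thm:mse}
There is a constant $\cc_1=\cc_1(d,\kappa)$ with the following property. For every $\epsilon\in(0,R]$ there is an algorithm which, under Assumptions~\ref{as:f} and~\ref{as:noise}, returns $\hat x$ with $\EE\|\hat x-\xstar\|^2\le\epsilon^2$, and whose expected number of samples is at most
\[
\cc_1\left(\frac{\sigma_*^2\,\Gamma}{\epsilon^2}+\tau\log^2\frac{2R}{\epsilon}\right).
\]
\end{theorem}

The next theorem shows that the leading term is optimal up to the factor $\log(e\ell)$.

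\begin{theorem}\label{thm:lower}
For every $d\ge1$ and $\kappa>1$ there are $\lambda_0<1$ and $\cc_2>0$ with the following property. Let $\lambda\in[\lambda_0,1)$ and $0<\epsilon\le\min\{\sigma,R/4\}$. Suppose that an algorithm achieves $\EE\|\hat x-\xstar\|^2\le\epsilon^2$ on every instance that satisfies Assumptions~\ref{as:f} and~\ref{as:noise} with $\|\xstar\|\le R$. Then on some such instance its expected number of samples is at least
\[
\cc_2\,\frac{\sigma^2\,\ell^{d-1}}{(1-\lambda)^2\epsilon^2}.
\]
The instance can be taken to have $f\in C^1$, $\|\xstar\|=4\epsilon$ and $\EE[\|M_{k+1}\|^2\mid\FF_k]\le\sigma^2$.
\end{theorem}

The proofs are completed in Appendices~\ref{app:upper} and~\ref{app:lower}.

\begin{remark}[The standard iteration without a common norm]
There are $C^1$ vector fields $F(x)=Ax+b\varphi(c^\top x)$ on $\RR^4$ that have a periodic orbit although all their Jacobians are Hurwitz \citep{BL}. Extend $\varphi$ affinely outside the range visited by the orbit, so that the Jacobians form a compact set. Then $f=\mathrm{id}+\alpha F$ satisfies Assumption~\ref{as:f} for small $\alpha>0$ and suitable $\lambda,\kappa$, while the mean ODE of \eqref{eq:SA} has a periodic orbit.
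\end{remark}

\begin{remark}[Comparison with \citet{Chandak}]\label{rem:cubic}
For an ordinary contraction, Theorem~\ref{thm:mse} replaces $(1-\lambda)^{-3}$ by $(1-\lambda)^{-2}$ up to logarithms, at the price of a larger constant in $d$. A change of algorithm is needed for this. Appendix~\ref{app:SA} gives a planar contraction on which \eqref{eq:SA} has cubic complexity for all deterministic stepsizes in $[0,1/2]$, with or without averaging of the iterates.
\end{remark}

\begin{remark}[Exact evaluations]
For $\sigma=0$, Theorem~\ref{thm:mse} uses polylogarithmically many evaluations. The proof of Theorem~\ref{thm:lower} shows that $\Omega(\ell^{d-1})$ are needed even for $\epsilon=R/4$. For max-norm contractions of a cube, $O(d\ell)$ suffice at constant accuracy \citep{CLY}. Thus for $d\ge3$, an arbitrarily small state dependence of the norm changes the order of the complexity.
\end{remark}

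\subsection{Concentration Bound}
\begin{theorem}\label{thm:conc}
There is a constant $\cc_3=\cc_3(d,\kappa)$ with the following property. For every $\delta\in(0,1)$ there is an algorithm whose estimates $\hat x_k$ after $k$ samples satisfy, under Assumptions~\ref{as:f} and~\ref{as:noise},
\[
\PP\left(\forall k\ge1:\ \|\hat x_k-\xstar\|^2\le\frac{\cc_3\sigma_*^2\,\Gamma L_k}{k}+16R^2\exp\Big(-\frac{k}{\cc_3\tau L_k}\Big)\right)\ge1-\delta,
\]
where $L_k=\log((k+2)/\delta)$.
\end{theorem}

\begin{remark}[Dependence on the confidence level]
As in \citep{Chandak}, the algorithm is tuned to $\delta$ and the squared error is linear in $\log(1/\delta)$. The result there assumes an almost sure bound on the noise. Here the conditional variance bound suffices, because the algorithm takes medians.
\end{remark}

\section{Proof Outline}\label{sec:outline}
Put $g(x)=x-f(x)$ and $Y_t(x)=x+tg(x)$ for $t\ge0$. The upper bounds use Assumption~\ref{as:f} only through the following lemma.

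\begin{lemma}\label{lem:minty}
Suppose Assumption~\ref{as:f} holds.
\begin{enumerate}[(a)]
\item For every $t\ge0$, the map $Y_t$ is a homeomorphism of $\RR^d$, and for all $x,x'$,
\begin{equation}\label{eq:minty}
\|x-x'\|\le\kappa\|Y_t(x)-Y_t(x')\|,\qquad
t\|g(x)-g(x')\|\le2\kappa\|Y_t(x)-Y_t(x')\|.
\end{equation}
\item The map $g$ is $2\kappa$-Lipschitz, has a unique zero $\xstar$, and satisfies $\|g(x)\|\ge(\lambda'/\kappa)\|x-\xstar\|$.
\end{enumerate}
\end{lemma}

Write $J_t=Y_t^{-1}$. By \eqref{eq:minty}, two points with close values of $Y_t$ are close both in position and in the value of $g$. So if the $Y_t$-images of the observed points are dense in a cube, then the corresponding piece of the graph of $g$ is known approximately.

\subsection{Two Geometric Estimates}
For $0\le j\le d$ and a measurable set $E$, define
\[
\nu_j(E)=\sum_{I\subseteq\{1,\dots,d\},\ |I|=j}\ \int_E\big|\det (Dg(x))_{I,I}\big|\,dx.
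\]
The sum runs over the principal minors of order $j$, and $\nu_0$ is Lebesgue measure. The first estimate bounds these measures independently of $\lambda$.

\begin{lemma}\label{lem:mass}
If $E\subseteq B(c,\rho)$ and $\|g\|\le\eta$ on $E$, then $\nu_j(E)\le(16\kappa)^d\rho^{d-j}\eta^j$.
\end{lemma}

The \emph{$m$-skeleton} of mesh $s$ and shift $a$ is the set of points $x$ such that $x_i\in a_i+s\ZZ$ for at least $d-m$ indices $i$. It is the union of the $m$-dimensional faces of a cubical grid. A \emph{random} skeleton has $a$ uniform on $[0,s]^d$. Put $s_0=(96\kappa d)^{-d^2}$. The second estimate shows that a piece of the graph can avoid a skeleton only by carrying minors of high order.

\begin{lemma}\label{lem:hole}
Let $1\le m\le d$, $t>0$ and $E=J_t(B(y,r))$. If $E$ is disjoint from some $(m-1)$-skeleton of mesh at most $s_0r$, then
\[
\sum_{j=m}^d t^j\nu_j(E)\ge r^d.
\]
\end{lemma}

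For example, take $d=m=1$. If a whole interval of parameters falls between two neighboring grid points, then $g$ has a large increment between them. Lemma~\ref{lem:mass} limits the number of such increments.

\subsection{Tracing the Graph over a Skeleton}
Suppose that $\xstar\in B(z,r)$, and replace $g$ by $u\mapsto g(z+ru)/(2\kappa r)$. This preserves Lemma~\ref{lem:minty}(a), and hence Lemmas~\ref{lem:mass} and~\ref{lem:hole}. It also gives the normalization
\begin{equation}\label{eq:normal}
g\text{ is $1$-Lipschitz},\qquad \xstar\in B(0,1),\qquad \|g(x)\|\ge\mu\|x-\xstar\|,\quad \mu=\frac{\lambda'}{2\kappa^2}.
\end{equation}
We assume \eqref{eq:normal} through Lemma~\ref{lem:locate}, and for now we replace the noise by bounded errors. An \emph{evaluation of accuracy $a$} at $p$ returns a \emph{record} $(p,v)$ with $\|v-g(p)\|\le a$. The error may depend arbitrarily on the past. The evaluation has \emph{weight} $a^{-2}$, which reflects its eventual cost in samples. Set
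\[
\Lambda=21\kappa,\qquad D=3\Lambda^d,\qquad
\gamma_m=\frac{(16\kappa\Lambda)^{m-d}}{256\kappa},\qquad
\theta_m=\Lambda\gamma_{m-1}=\frac{\gamma_m}{16\kappa}.
\]

\paragraph{The procedure $\Trace_m(Q_0,S,\eta_0)$, $0\le m\le d$.}
The inputs are a cube $Q_0=B(c_0,\rho_0)$, an $m$-skeleton $S$ of mesh $s_0\gamma_m\rho_0$, and a number $\eta_0>0$. The aim is to approximate the graph of $g$ over the points of $Q_0\cap S$ where $\|g\|\le\eta_0$.

If $m=0$, evaluate $g$ with accuracy $\gamma_0\eta_0$ on the finite set $Q_0\cap S$, and output the records.

If $m\ge1$, define the \emph{levels} to be $\eta_0,4\eta_0,16\eta_0,\dots$, ending with the first one that is at least $D$. Then process $Q_0$. A cube $Q=B(c,\rho)$ is processed as follows.
\begin{enumerate}
\item If $Q\cap S=\emptyset$, do nothing more with $Q$. Otherwise, if $\rho\le\frac12\gamma_m\min\{\rho_0,\eta_0\}$, evaluate $g$ at $c$ with accuracy $\frac12\gamma_m\eta_0$, output the record, and do nothing more with $Q$. In the remaining case, set $\eta$ to the highest level.
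\item Draw a fresh random $(m-1)$-skeleton $S'$ of mesh $s_0\theta_m\rho$, and let $P$ be the output of
\[
\Trace_{m-1}\big(B(c,\Lambda\rho),S',\Lambda\eta\big).
\]
If $\eta>\eta_0$ and some $(p,v)\in P$ has $\|p-c\|\le3\rho$ and $\|v\|\le\eta/2$, replace $\eta$ by $\eta/4$ and repeat this step.
\item Put $t=\rho/\eta$. Call $Q$ \emph{covered} if every point of $B(c,2\rho)$ is within $3\theta_m\rho$ of $p+tv$ for some $(p,v)\in P$. If $Q$ is covered and $\eta=\eta_0$, output $P$. If $Q$ is covered and $\eta>\eta_0$, output nothing. If $Q$ is not covered, split it into $2^d$ cubes of radius $\rho/2$ and process each of them.
\end{enumerate}

Step 2 finds the lowest level at which the graph is visible near $Q$, and Step 3 checks whether anything at that level has been missed.

The outermost call will always be on $B(0,2)$, and the next two lemmas concern such a call and the calls nested in it. If $B(c,\rho)\subseteq B(c_0,\rho_0)$, then $B(c,\Lambda\rho)\subseteq B(c_0,\Lambda\rho_0)$. All cubes that occur therefore lie in $B(0,2\Lambda^d)$, where $\|g\|\le D$.

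\begin{lemma}\label{lem:correct}
The output of $\Trace_m(Q_0,S,\eta_0)$ has the following properties, whatever the random draws.
\begin{enumerate}[(a)]
\item Every record $(p,v)$ satisfies $\|v-g(p)\|\le\gamma_m\eta_0$.
\item For every $x\in Q_0\cap S$ with $\|g(x)\|\le\eta_0$, some record satisfies $\|p-x\|\le\gamma_m\rho_0$ and $\|v-g(x)\|\le\gamma_m\eta_0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:cost}
Let $S$ be random and put $n=\log(e+1/\eta_0)$. Including all nested calls, $\Trace_m(Q_0,S,\eta_0)$ makes at most $Cn^{3m}$ evaluations in expectation. Their expected total weight is at most $Cn^m\eta_0^{-2}$.
\end{lemma}

This is the main step of the proof. Lemmas~\ref{lem:mass} and~\ref{lem:hole} show that at most $C(\rho_0/\rho)^{d-m}$ cubes of radius $\rho$ can fail the test at a given level. A random $m$-skeleton meets each of them with probability at most $C(\rho/\rho_0)^{d-m}$. Only a bounded number are therefore split per radius and level, in expectation. The weights decrease geometrically in the level, so only the sum over radii contributes a factor $n$ to the total weight.

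\subsection{Mean-Square and Concentration Bounds}
To reduce the distance to $\xstar$ by a constant factor, it suffices to trace a $(d-1)$-skeleton. This is the source of the exponent $d-1$.

\paragraph{The procedure $\Locate$.}
Put $\gamma=\gamma_{d-1}$ and draw one random $(d-1)$-skeleton $S$ of mesh $2s_0\gamma$. For $\eta=\mu/8,4\mu/8,\dots$, ending with the first value that is at least $3$, let $P_\eta$ be the output of $\Trace_{d-1}(B(0,2),S,\eta)$. Say that a point $c$ is \emph{rejected} if there are $\eta$, $(p,v)\in P_\eta$ and $t\in[0,1/\eta]$ with
\[
\|p+tv-c\|\le3\gamma\qquad\text{and}\qquad\|p-c\|\ge1/32.
\]
Fix a finite subset of $B(0,1)$ that is within $\gamma$ of every point of $B(0,1)$. Return a point of it that is not rejected.

\begin{lemma}\label{lem:locate}
$\Locate$ always finds such a point, and that point is within $1/4$ of $\xstar$. The expected number of evaluations is at most $C\ell^{3d-2}$, and their expected total weight is at most $C\ell^{d-1}/\lambda'^2$.
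\end{lemma}

We now return to the original coordinates and implement each evaluation by a median of sample means.

\begin{lemma}\label{lem:refine}
Under Assumptions~\ref{as:f} and~\ref{as:noise}, there is a procedure $\Refine(z,r,\delta)$ that always returns a point of $B(z,r)$ and uses at most
\[
C\log\frac2\delta\,\left(\tau+\frac{\sigma^2(1+\|z\|^2)\,\Gamma}{r^2}\right)
\]
samples. If $\|z-\xstar\|\le r$, then, conditionally on the past, its output is within $r/4$ of $\xstar$ with probability at least $1-\delta$.
\end{lemma}

Theorems~\ref{thm:mse} and~\ref{thm:conc} both follow by iterating $\Refine$. They differ only in how the failure probabilities are allocated.

\subsection{Lower Bound}
We hide one sign behind $d-1$ nested binary searches. Each new coordinate contains a thin random wall, and the previous map is visible only inside the wall. The wall is rough, so it must be located again whenever the algorithm moves far in the previous coordinates. Its slope is small, so every Jacobian is close to diagonal in the sense of part (b) below.

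\begin{lemma}\label{lem:hard}
Fix $\vartheta\in(0,1/(8d)]$ and put $A=(4/\vartheta)^{d-1}$. For every sufficiently large integer $K$, there is a random pair $(\varsigma,G)$, consisting of a uniform sign $\varsigma$ and a $C^1$ map $G:\RR^d\to\RR^d$, with the following properties.
\begin{enumerate}[(a)]
\item $\|G\|\le A$ everywhere. The equation $x+G(x)=0$ has a solution of norm $1$ whose first coordinate is $\varsigma$.
\item At every point, $DG=U\Delta V$, where $\|U-I\|,\|V-I\|\le d\vartheta$ and $\Delta$ is diagonal with entries in $[0,2AK^{2d}]$.
\item An algorithm that makes fewer than $\lfloor\frac12\log K\rfloor^{d-1}$ exact evaluations of $G$ guesses $\varsigma$ with probability at most $5/8$.
\end{enumerate}
\end{lemma}

By (b), the map $\lambda x-\lambda'G(x)$ satisfies Assumption~\ref{as:f} when $K$ is a small power of $1/\lambda'$. After rescaling, noise can make each evaluation of $G$ cost on the order of $\sigma^2/(\lambda'\epsilon)^2$ samples, which gives Theorem~\ref{thm:lower}.

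\section{Conclusions and Generalizability of Techniques}\label{sec:conclusions}
In fixed dimension, a fixed point can be learned efficiently without a common norm. Uniform stability of the linearizations suffices, and the cost relative to a linear problem is $\log^{d-1}(1/(1-\lambda))$, up to an iterated logarithm. The argument extends in the following directions.
\begin{itemize}
\item \textbf{Other maps.} Lemmas~\ref{lem:mass}--\ref{lem:locate} use only \eqref{eq:minty} and \eqref{eq:normal}, since surjectivity of $Y_t$ follows from \eqref{eq:minty} by invariance of domain. Condition \eqref{eq:minty} holds for some $\kappa$ whenever the angle between $x-x'$ and $g(x)-g(x')$ is bounded away from $\pi$. Monotonicity is the special case of angles at most $\pi/2$.
\item \textbf{The case $\lambda=1$.} Lemmas~\ref{lem:correct} and~\ref{lem:cost} do not use the last condition in \eqref{eq:normal}. If $g$ has a zero in $B(0,1)$, then $\Trace_d(B(0,2),\RR^d,\epsilon)$ finds a point with $\|g\|\le\epsilon$, at expected weight $C\epsilon^{-2}\log^d(e+1/\epsilon)$.
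\item \textbf{Other noise models.} The noise enters only when $f$ is estimated at a single point. Any estimator suited to heavy tails or dependent samples can be substituted there.
\end{itemize}
We have not determined whether the factor $\log(e\ell)$ is necessary. The optimal dependence of the constants on $d$ and $\kappa$ also remains open.

\appendix

\section{Proofs required for the upper bounds (Theorems~\ref{thm:mse} and~\ref{thm:conc})}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:minty}}
We use the Lipschitz form of Hadamard's theorem. Let $F:\RR^d\to\RR^d$ be locally Lipschitz, and suppose that every matrix in every $\partial F(x)$ has an inverse of norm at most $b$. Then $F$ is a homeomorphism of $\RR^d$ \citep{Pourciau}, and its inverse is locally Lipschitz \citep{Clarke}. The derivative of the inverse has norm at most $b$ almost everywhere, so the inverse is $b$-Lipschitz.

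For $A\in\partial f(x)$, the Neumann series and the bound $\|A^n\|\le\kappa\lambda^n$ give
\[
\big\|((1+t)I-tA)^{-1}\big\|\le\frac{\kappa}{1+t\lambda'}\le\kappa,\qquad\|(I-A)^{-1}\|\le\frac\kappa{\lambda'}.
\]
Applying the theorem to $Y_t$ shows that it is a homeomorphism and gives the first inequality in \eqref{eq:minty}. The second follows from $tg=Y_t-\mathrm{id}$. Applying the theorem to $g$, and noting that $\|I-A\|\le2\kappa$, gives (b). \qed

\subsection{Proof of Lemma~\ref{lem:mass}}
Fix $t>0$. For $I\subseteq\{1,\dots,d\}$, define $\Phi_I:\RR^d\to\RR^d$ by
\[
\Phi_I(y)_i=\begin{cases}J_t(y)_i,& i\notin I,\\ t\,g(J_t(y))_i=y_i-J_t(y)_i,& i\in I.\end{cases}
\]
By \eqref{eq:minty}, $\Phi_I$ is $2\kappa$-Lipschitz, so $|\det D\Phi_I|\le(2\kappa)^d$ almost everywhere. The Jacobian determinant of $\Phi_I\circ Y_t$ is $t^{|I|}\det(Dg)_{I,I}$. Since $Y_t$ is bi-Lipschitz, a change of variables gives
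\begin{equation}\label{eq:change}
t^j\nu_j(E)=\sum_{|I|=j}\int_{Y_t(E)}|\det D\Phi_I(y)|\,dy.
\end{equation}
Take $t=\rho/\eta$. Then $Y_t(E)\subseteq B(c,2\rho)$, so the right side is at most $2^d(2\kappa)^d(4\rho)^d$. \qed

\subsection{Proof of Lemma~\ref{lem:hole}}
We use the following standard facts \citep[4.1.14, 4.1.26, 4.5.9]{Federer}. Let $B$ be a cube, and let $\Phi:B\to\RR^d$ have Euclidean Lipschitz constant $b$. The Brouwer degree $u(w)=\deg(\Phi,B,w)$ is defined and locally constant off $\Phi(\partial B)$, and it vanishes off $\Phi(B)$. It satisfies $\int u=\int_B\det D\Phi$. It has bounded variation, with $|Du|(\RR^d)\le b^{d-1}\operatorname{area}(\partial B)$. The Sobolev inequality $\|u\|_{L^{d/(d-1)}}\le|Du|(\RR^d)$ and H\"older's inequality then give
\begin{equation}\label{eq:degree}
\Big|\int_B\det D\Phi\Big|\le\vol(\{u\ne0\})^{1/d}\,b^{d-1}\operatorname{area}(\partial B).
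\end{equation}

Let $B=B(y,r)$. Rescaling the domain and range of the maps $\Phi_I$ by the same factor, we may assume that $r=1$. Let the skeleton have shift $a$ and mesh $s\le s_0$.

Fix $I$ with $|I|\le m-1$. At least $d-m+1$ coordinates of $\Phi_I$ are coordinates of $J_t$. Since $J_t(B)$ misses the skeleton, $\Phi_I(B)$ misses the lattice $a+s\ZZ^d$. The degree of $\Phi_I$ therefore vanishes on the lattice. By local constancy it vanishes at every point at distance more than $s$ from $\Phi_I(\partial B)$.

Cover $\partial B$ by at most $2d(2/s)^{d-1}$ cubes of radius $s$ centered on $\partial B$. Then $\{u\ne0\}$ is covered by equally many cubes of radius $3\kappa s$, so its volume is at most $d(12\kappa)^ds$. Apply \eqref{eq:degree} with $b=2\kappa\sqrt d$ and $\operatorname{area}(\partial B)=d2^d$:
\[
\Big|\int_B\det D\Phi_I\Big|\le24\kappa s^{1/d}\,(2\kappa\sqrt d)^{d-1}d2^d\le(48\kappa d)^ds^{1/d}\le\frac12 .
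\]

The $i$th row of the identity matrix is the sum of the gradients of $J_t(y)_i$ and $y_i-J_t(y)_i$. Multilinearity of the determinant gives $\sum_I\det D\Phi_I=1$ almost everywhere. Integrating over $B$, we obtain
\[
\sum_{|I|\ge m}\int_B|\det D\Phi_I|\ge2^d-2^d\cdot\frac12\ge1 .
\]
Undoing the scaling and using \eqref{eq:change} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:correct}}
We use induction on $m$. The case $m=0$ is immediate. Let $m\ge1$ and write $\theta=\theta_m$. For $Q=B(c,\rho)$, define
\[
W(Q,\eta)=\{x\in B(c,\Lambda\rho):\|g(x)\|\le\Lambda\eta\}.
\]
By the induction hypothesis, the set $P$ computed in Step 2 at level $\eta$ satisfies
\begin{align}
&\|v-g(p)\|\le\theta\eta\quad\text{for all }(p,v)\in P,\label{eq:sound}\\
&\text{each }x\in S'\cap W(Q,\eta)\text{ has }(p,v)\in P\text{ with }\|p-x\|\le\theta\rho,\ \|v-g(x)\|\le\theta\eta.\label{eq:complete}
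\end{align}
The set $P$ is output only when $\eta=\eta_0$. Part (a) therefore follows from \eqref{eq:sound} and the accuracy used in Step 1.

For (b), follow a chain of processed cubes containing $x$ until reaching a cube $Q=B(c,\rho)$ that is not split. It meets $S$, because $x\in S$. If it is handled in Step 1, the record at its center has the required properties, since $g$ is $1$-Lipschitz.

Otherwise $Q$ is covered at some level $\eta\ge\eta_0$. With $t=\rho/\eta$ we have $Y_t(x)\in B(c,2\rho)$, so some $(p,v)\in P$ has $\|p+tv-Y_t(x)\|\le3\theta\rho$. By \eqref{eq:sound}, $\|Y_t(p)-Y_t(x)\|\le4\theta\rho$. Then \eqref{eq:minty} gives
\[
\|p-x\|\le4\kappa\theta\rho\le\gamma_m\rho,\qquad\|v-g(x)\|\le(1+8\kappa)\theta\eta\le\gamma_m\eta.
\]
If $\eta>\eta_0$, then $\|p-c\|\le3\rho$ and $\|v\|\le\eta/4+\gamma_m\eta\le\eta/2$, so Step 2 would not have ended at this level. Hence $\eta=\eta_0$, and the record is output. \qed

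\subsection{Proof of Lemma~\ref{lem:cost}}
For $m=0$ there are at most $C$ evaluations, each of weight $C\eta_0^{-2}$. Let $m\ge1$, and keep the notation of the preceding proof. There are at most $Cn$ levels. Since $\rho_0\le D$, there are also at most $Cn$ radii. Call a dyadic subcube $Q=B(c,\rho)$ of $Q_0$ \emph{heavy at level $\eta$} if
\[
\sum_{j=m}^d(\rho/\eta)^j\,\nu_j(W(Q,\eta))\ge(\theta\rho)^d.
\]
This property depends only on $g$, $Q$ and $\eta$. It does not depend on the random draws or the evaluation errors.

\paragraph{Step 1: few heavy cubes meet $S$.}
Fix $\rho$ and $\eta$. The sets $W(Q,\eta)$, over the subcubes of radius $\rho$, lie in $W(Q_0,\eta)$ and cover each point at most $(\Lambda+1)^d$ times. Lemma~\ref{lem:mass} gives $\nu_j(W(Q_0,\eta))\le C\rho_0^{d-j}\eta^j$. The number of heavy cubes is therefore at most
\[
C\rho^{-d}\sum_{j=m}^d\rho^j\rho_0^{d-j}\le C(\rho_0/\rho)^{d-m}.
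\]
A cube meets $S$ only if at least $d-m$ of its coordinate intervals contain a grid value. This has probability at most $2^d\big(2\rho/(s_0\gamma_m\rho_0)\big)^{d-m}$. Hence
\begin{equation}\label{eq:few}
\EE\,\#\{Q\text{ of radius }\rho:\ Q\text{ meets }S\text{ and is heavy at level }\eta\}\le C.
\end{equation}

\paragraph{Step 2: a split cube is heavy.}
Whenever a nested call is made for $Q=B(c,\rho)$ at level $\eta$,
\begin{equation}\label{eq:witness}
\text{there is a point }x'\in B(c,3\rho)\text{ with }\|g(x')\|\le3\eta.
\end{equation}
At the highest level, take $x'=c$. At any other level, take the point of the record found at level $4\eta$. By \eqref{eq:sound} it satisfies $\|g(x')\|\le2\eta+4\theta\eta\le3\eta$.

Suppose that $Q$ is split, with final level $\eta$ and $t=\rho/\eta$. Some $y\in B(c,2\rho)$ is at distance more than $3\theta\rho$ from all the points $p+tv$. Put $E=J_t(B(y,\theta\rho))$. The point in \eqref{eq:witness} has $\|Y_t(x')-c\|\le6\rho$, so $\|Y_t(x)-Y_t(x')\|\le9\rho$ for $x\in E$. By \eqref{eq:minty},
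\[
\|x-c\|\le(3+9\kappa)\rho,\qquad\|g(x)\|\le(3+18\kappa)\eta\qquad(x\in E).
\]
Thus $E\subseteq W(Q,\eta)$. If some $x\in E$ lay in $S'$, then \eqref{eq:complete} would give a record with $\|p+tv-Y_t(x)\|\le2\theta\rho$, contrary to the choice of $y$. So $E$ misses $S'$, and Lemma~\ref{lem:hole} shows that $Q$ is heavy at its final level.

\paragraph{Step 3: a call at a low level requires a parent that is heavy at a low level.}
We claim that if a nested call is made at level $\eta$ for a child of $Q=B(c,\rho)$, then $Q$ is heavy at some level $\eta'\le4\eta$.

Let $\eta^*$ be the final level of $Q$. If $\eta^*\le4\eta$, the claim follows from Step 2. Otherwise $\eta^*\ge16\eta>\eta_0$. Applying \eqref{eq:witness} to the child gives $x'\in B(c,2\rho)$ with $\|g(x')\|\le3\eta$. Put $t=\rho/\eta$ and $E=J_t(B(Y_t(x'),\theta\rho))$. By \eqref{eq:minty}, every $x\in E$ satisfies
\[
\|x-c\|\le\tfrac52\rho,\qquad\|g(x)\|\le4\eta\le\eta^*/4.
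\]
In particular, $E\subseteq W(Q,\eta)\subseteq W(Q,\eta^*)$.

Let $S'$ be the skeleton used for $Q$ at level $\eta^*$. If $E$ met $S'$, then \eqref{eq:complete} would give a record with $\|p-c\|\le3\rho$ and $\|v\|\le\eta^*/2$. The level $\eta^*$ would then not have been final. So $E$ misses $S'$, and Lemma~\ref{lem:hole} shows that $Q$ is heavy at level $\eta$. This proves the claim.

\paragraph{Step 4: summation.}
Each nested call draws a fresh skeleton, and its third argument is at least $\eta_0$. By induction, conditionally on the past, a nested call at level $\eta$ has expected weight at most $Cn^{m-1}\eta^{-2}$. It is made either for $Q_0$, or for a child of a cube that meets $S$ and is heavy at a level $\eta'\le4\eta$. By \eqref{eq:few}, the expected total weight of the nested calls is at most
\[
Cn^{m-1}\Bigg(\sum_{\eta}\eta^{-2}+\sum_\rho\sum_{\eta'}2^dC\sum_{\eta\ge\eta'/4}\eta^{-2}\Bigg)\le Cn^m\eta_0^{-2}.
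\]
Here the sums over levels are geometric, and the sum over $\rho$ has at most $Cn$ terms. The same count without weights gives at most $Cn^3$ nested calls in expectation, and hence at most $Cn^{3m}$ evaluations.

The cubes evaluated directly all have the same radius, and their parents were split. By Step 2 and \eqref{eq:few}, their expected number is at most $Cn$. Each has weight $C\eta_0^{-2}$, so they also satisfy the stated bounds.

The conditions in Steps 2 and 3 hold for every realization, and only the marginal law of $S$ was used. The bounds therefore remain valid if the same $S$ is used in several outermost calls. \qed

\subsection{Proof of Lemma~\ref{lem:locate}}
The cost bounds follow by summing Lemma~\ref{lem:cost} over the at most $C\ell$ values of $\eta$. The sum of the weights is geometric.

First let $\|c-\xstar\|\le\gamma$, and suppose that $c$ is rejected by $(p,v)$ and $t$. Lemma~\ref{lem:correct}(a) gives $\|Y_t(p)-c\|\le4\gamma$. Since $Y_t(\xstar)=\xstar$, \eqref{eq:minty} gives $\|p-\xstar\|\le5\kappa\gamma$. Thus $\|p-c\|\le6\kappa\gamma<1/32$, a contradiction. Hence some point of the finite set is not rejected.

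Now let $c\in B(0,1)$ satisfy $\|c-\xstar\|>1/4$, and consider the curve $t\mapsto J_t(c)$. It starts at $c$. It is continuous, because \eqref{eq:minty} gives
\[
\|J_t(c)-J_{t'}(c)\|\le\kappa|t-t'|\,\|g(J_{t'}(c))\|.
\]
It is bounded, because $\|J_t(c)-\xstar\|\le\kappa\|c-\xstar\|$. Therefore $g(J_t(c))=(c-J_t(c))/t\to0$, and the curve converges to $\xstar$ by \eqref{eq:normal}.

The curve thus contains an arc that crosses the shell $\{x:1/16\le\|x-c\|\le1/8\}$. The components of the complement of $S$ have diameter less than $1/16$. So the arc contains a point $x=J_t(c)\in S$.

This point lies in $B(0,2)$ and has $\mu/8\le\|g(x)\|\le3$. Choose a value $\eta$ used by $\Locate$ with $\eta/4\le\|g(x)\|\le\eta$. Then $t=\|x-c\|/\|g(x)\|\le1/(2\eta)$. Lemma~\ref{lem:correct}(b) gives $(p,v)\in P_\eta$ with $\|p-x\|\le2\gamma$ and $\|v-g(x)\|\le\gamma\eta$. It follows that $\|p+tv-c\|\le3\gamma$ and $\|p-c\|\ge1/16-2\gamma\ge1/32$. So $c$ is rejected. \qed

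\subsection{Proof of Lemma~\ref{lem:refine}}
Let $\bar N=C\ell^{3d-2}$ and $\bar W=C\ell^{d-1}/\lambda'^2$ be the bounds in Lemma~\ref{lem:locate}. A \emph{trial} runs $\Locate$ on $u\mapsto g(z+ru)/(2\kappa r)$ and maps the result back to $B(z,r)$. It aborts and returns $z$ if the number of evaluations is about to exceed $16\bar N$, if their weight is about to exceed $16\bar W$, or if all candidates are rejected.

All samples are taken in $B(z,2\Lambda^dr)$. There the conditional second moment of the noise is at most $v_0=\sigma^2\big(1+(\|z\|+2\Lambda^dr)^2\big)$. By orthogonality of martingale differences in the Euclidean norm, the mean of $b$ samples at one point has conditional mean-square error at most $dv_0/b$.

For an evaluation of normalized accuracy $a$, take $b=1+\lfloor dv_0/(ra)^2\rfloor$. By Chebyshev's inequality, the mean is within $2\kappa ra$ of the true value with conditional probability at least $3/4$. Use the coordinatewise median of $\lceil8\log(128\bar N)\rceil$ such means. By Lemma~\ref{lem:median}, it is inaccurate with conditional probability at most $1/(128\bar N)$. A trial uses at most
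\[
C\log(e\ell)\Big(\bar N+\frac{v_0\bar W}{r^2}\Big)\le C\Big(\tau+\frac{\sigma^2(1+\|z\|^2)\Gamma}{r^2}\Big)
\]
samples.

Suppose that $\|z-\xstar\|\le r$. With probability at least $7/8$, all evaluations in the trial are accurate. Compare the trial with an ideal run that never aborts, and that switches to exact values at the first inaccurate evaluation or at the abort. Lemma~\ref{lem:locate} applies to the ideal run. By Markov's inequality, that run exceeds one of the two limits with probability at most $1/8$. Hence the trial returns a point within $r/4$ of $\xstar$ with conditional probability at least $3/4$.

Let $\Refine$ return the coordinatewise median of $\lceil8\log(1/\delta)\rceil$ successive trials. This lies in $B(z,r)$, and Lemma~\ref{lem:median} gives the stated probability. \qed

\subsection{Proof of Theorem~\ref{thm:mse}}
Put $R_j=4^{-j}R$, and let $J$ be the least integer with $R_J\le\epsilon/4$. Set $z_0=0$ and
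\[
z_{j+1}=\Refine\big(z_j,R_j,32^{-(J-j)}\big),\qquad0\le j<J.
\]
Return $z_J$. Say that stage $j$ fails if $\|z_{j+1}-\xstar\|>R_{j+1}$. The probability that $j$ is the first stage to fail is at most $32^{-(J-j)}$. In that event, $\|z_i-\xstar\|\le R_j+\sum_{l\ge j}R_l\le3R_j$ for all $i>j$. So for $i\le J$,
\[
\EE\|z_i-\xstar\|^2\le R_i^2+9R_i^2\sum_{j<i}16^{i-j}32^{-(J-j)}\le10R_i^2 .
\]
Taking $i=J$ gives the error bound.

The same inequality gives $\EE\|z_j\|^2\le2\|\xstar\|^2+20R_j^2$. By Lemma~\ref{lem:refine} and $\sigma^2\Gamma\le\tau$, the expected number of samples is at most
\[
C\sum_{j<J}(J-j)\Big(\tau+\frac{\sigma_*^2\Gamma}{R_j^2}\Big)\le C\Big(\tau J^2+\frac{\sigma_*^2\Gamma}{R_J^2}\Big).
\]
Finally, $R_J>\epsilon/16$ and $J\le C\log(2R/\epsilon)$. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}
Run the same recursion for all $j\ge0$, now with failure probabilities $\delta/((j+1)(j+2))$. We may assume that each stage takes at least one sample. Let $\hat x_k=z_j$, where $j\le k$ is the number of stages completed after $k$ samples.

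With probability at least $1-\delta$ no stage fails, and then $\|z_j-\xstar\|\le R_j$ for all $j$. On this event, summing Lemma~\ref{lem:refine} over stages $0,\dots,j$ gives
\[
k\le CL_k\Big(\tau(j+1)+\frac{\sigma_*^2\Gamma}{R_j^2}\Big).
\]
One of the two terms on the right is at least $k/2$. If it is the second, then $R_j^2\le2C\sigma_*^2\Gamma L_k/k$. If it is the first, then $R_j^2=16R^2\,16^{-(j+1)}\le16R^2\exp(-k/(2C\tau L_k))$. \qed

\paragraph{Values of the constants.}
The numbers $1/s_0$, $1/\gamma_0$ and $D$ are at most $(2\kappa d)^{O(d^2)}$. Each induction step in Lemma~\ref{lem:cost} multiplies the constant by at most $(2\kappa d)^{O(d^3)}$. Hence $\cc_1,\cc_3\le(2\kappa d)^{O(d^4)}$, which is polynomial in $\kappa$ for fixed $d$.

\section{Proofs required for the lower bound (Theorem~\ref{thm:lower})}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:hard}}
For $1\le m\le d$, put
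\[
A_m=(4/\vartheta)^{m-1},\qquad r_m=K^{-2(m-1)},\qquad T_m=\lfloor\tfrac12\log K\rfloor^{m-1}.
\]
A \emph{cube query of radius $r$} at $x$ reveals the restriction of a map to $B(x,r)$. We construct random $C^1$ maps $G_m:\RR^m\to\RR^m$ with the following properties.
\begin{enumerate}[(i)]
\item $\|G_m\|\le A_m$, and $x+G_m(x)=0$ has a solution of norm $1$ with first coordinate $\varsigma$.
\item $DG_m=U\Delta V$, where $\|U-I\|,\|V-I\|\le m\vartheta$ and $\Delta$ is diagonal with entries in $[0,2A_m/r_m]$.
\item With fewer than $T_m$ cube queries of radius $r_m$, the sign $\varsigma$ can be guessed with probability at most $\frac12+\frac{m-1}{8d}$.
\end{enumerate}
The lemma follows with $G=G_d$. For $m=1$, take $G_1\equiv-\varsigma$. Property (iii) holds because no query is allowed.

\paragraph{Construction of $G_{m+1}$.}
Put $b=r_m/K$, $\rho=b/K=r_{m+1}$ and $h=\vartheta b/(2d)$. Let $\omega(s)=\cos^2(\pi s/2)$ for $|s|\le1$, and $\omega(s)=0$ otherwise. Its integer translates form a $C^1$ partition of unity. Take independent \emph{keys} $\xi_n$, $n\in\ZZ^m$, uniform on $[0,1]$ and independent of $(\varsigma,G_m)$. Define
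\[
w(u)=h\sum_{n\in\ZZ^m}\xi_n\prod_{i=1}^m\omega(u_i/b-n_i).
\]
Then $0\le w\le h\le1$ and $|\partial_iw|\le\pi h/(2b)$, so $\sum_i|\partial_iw|\le\vartheta$.

Let $\psi(s)=\sin(\pi s/2)$ for $|s|\le1$, and $\psi(s)=\operatorname{sign}s$ otherwise. Fix a $C^1$ function $\phi:[-1,1]\to[0,1]$ with $\phi=1$ on $[-\frac12,\frac12]$, $\phi(\pm1)=0$ and $|\phi'|\le4$. For $(u,s)\in\RR^m\times\RR$, set
\[
G_{m+1}(u,s)=\big(\phi(\Psi)\,G_m(u),\ A_{m+1}\Psi\big),\qquad\Psi=\psi\Big(\frac{s-w(u)}\rho\Big).
\]

\paragraph{Property (i).}
The bound on the norm is immediate. Let $u$ be the solution for $G_m$. The function $s\mapsto s+A_{m+1}\Psi$ is nonpositive at $0$ and nonnegative at $w(u)$, so it has a zero $s\in[0,1]$. At this zero, $|\Psi|\le1/A_{m+1}\le1/2$, and hence $\phi(\Psi)=1$. Thus $(u,s)$ is the required solution.

\paragraph{Property (ii).}
Put $a=A_{m+1}\psi'((s-w(u))/\rho)/\rho$ and $v=\phi'(\Psi)G_m(u)/A_{m+1}$. Then $0\le a\le2A_{m+1}/\rho$ and $\|v\|\le\vartheta$. Differentiation gives
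\[
DG_{m+1}=
\begin{pmatrix}U&v\\0&1\end{pmatrix}
\begin{pmatrix}\phi(\Psi)\Delta&0\\0&a\end{pmatrix}
\begin{pmatrix}V&0\\-\nabla w^\top&1\end{pmatrix},
\]
which has the required form.

\paragraph{Property (iii).}
Consider an algorithm that makes $N=T_{m+1}-1$ cube queries of radius $\rho$. Give a query at $(u,s)$ the label $+$ if $s-w(u)>3\rho$, the label $-$ if $s-w(u)<-3\rho$, and the label \emph{hit} otherwise.

On the queried cube, $s-w(u)$ differs from its value at the center by at most $2\rho$. So for a label $\pm$, the map equals $(0,\pm A_{m+1})$ on the whole cube. For a hit, the answer is determined by the restriction of $G_m$ to $B(u,\rho)$ and the keys $\xi_n$ with $\|nb-u\|\le2b$. We may strengthen the algorithm by giving it every label, together with these data at every hit.

Call a hit \emph{fresh} if its point $u$ is at distance more than $3b$ from those of all earlier hits. We first show that there are few fresh hits.

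Fix $G_m$, the random draws of the algorithm, and a string of $N$ labels. Define the \emph{forced run} by supplying these labels whether or not they are correct, and by supplying the true data at each position labeled as a hit. In this run the labels carry no information. Conditionally on its history, the unrevealed keys are therefore independent and uniform.

At a fresh hit of the forced run, the key at a lattice point $nb$ nearest to $u$ is unrevealed. Its coefficient in $w(u)$ is at least $2^{-m}h$. The conditional probability that this label is correct is thus at most
\[
\frac{6\rho}{2^{-m}h}\le\frac{C_0}{K},\qquad C_0=\frac{12d\,2^d}{\vartheta}.
\]
Whether it is correct is determined by the keys revealed at that step. So the probability that the forced run has at least $T_m$ fresh hits, the first $T_m$ of them correct, is at most $(C_0/K)^{T_m}$.

The actual run coincides with the forced run for its own string of labels. A union bound over the strings gives, for large $K$,
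\[
\PP(\text{at least }T_m\text{ fresh hits})\le3^N(C_0/K)^{T_m}\le\big(C_0K^{-0.45}\big)^{T_m}\le\frac1{8d}.
\]

Every hit is within $3bN$ of a fresh hit made no later than it. For large $K$ we have $4N\le4(\log K)^d\le K$, so $3bN+\rho\le r_m$. An algorithm for $G_m$ can therefore simulate the whole run. It draws the keys itself, and makes one cube query of radius $r_m$ at each fresh hit. It gives up just before the $T_m$th such query. By (iii) for $G_m$, the original algorithm succeeds with probability at most $\frac12+\frac{m-1}{8d}+\frac1{8d}$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Choose $\vartheta\in(0,1/(8d)]$ with $(1+d\vartheta)/(1-d\vartheta)\le\kappa$, and put $K=\lfloor\lambda'^{-1/(3d)}\rfloor$. Take $\lambda_0$ so close to $1$ that, for $\lambda\ge\lambda_0$, Lemma~\ref{lem:hard} applies, $2AK^{2d}\lambda'\le\lambda$, and $4A\lambda'\le1$. Define
\[
f(x)=\lambda x-4\epsilon\lambda'\,G\big(x/(4\epsilon)\big).
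\]

At any point, Lemma~\ref{lem:hard}(b) gives
\[
U^{-1}(Df)U=\lambda\big[(I-\Delta')-\Delta'(VU-I)\big],\qquad\Delta'=\frac{\lambda'}{\lambda}\Delta .
\]
The entries of $\Delta'$ lie in $[0,1]$, and $\|VU-I\|\le1/2$. Every absolute row sum of the matrix in brackets is therefore at most $1$. So $Df$ is a $\lambda$-contraction in the norm $y\mapsto\|U^{-1}y\|$, whose distortion is at most $\|U\|\|U^{-1}\|\le\kappa$. Thus Assumption~\ref{as:f} holds. By Lemma~\ref{lem:hard}(a), the fixed point has norm $4\epsilon\le R$ and first coordinate $4\epsilon\varsigma$.

Put $q=(4\epsilon\lambda'A/\sigma)^2\le1$. Let a sample at $x$ be
\[
\lambda x-4\epsilon\lambda'\,G\big(x/(4\epsilon)\big)\,Z/q,
\]
where $Z$ is a fresh Bernoulli$(q)$ variable. The sample is unbiased, and its noise has second moment at most $(4\epsilon\lambda'A)^2/q=\sigma^2$.

Suppose that the algorithm uses at most $T_d/(4q)$ samples in expectation on each of these instances. Simulate it, evaluating $G$ only when $Z=1$. The expected number of evaluations is at most $T_d/4$, so with probability at least $3/4$ there are fewer than $T_d$. By Chebyshev's inequality, the first coordinate of $\hat x$ has sign $\varsigma$ with probability at least $15/16$. Stopping the simulation before its $T_d$th evaluation therefore guesses $\varsigma$ with probability at least $11/16>5/8$. This contradicts Lemma~\ref{lem:hard}(c).

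Finally, $T_d\ge c\,\ell^{d-1}$ for some $c=c(d)>0$. Hence $T_d/(4q)\ge\cc_2\sigma^2\ell^{d-1}/(\lambda'\epsilon)^2$. \qed

\section{The Standard Iteration}\label{app:SA}
The following example supports Remark~\ref{rem:cubic}. Its mechanism is the overestimation bias that \citet{Li} used in their lower bound for Q-learning.

\begin{proposition}
Let $\lambda\in[1/2,1)$ and $f(u,w)=(\lambda(u+|w|),0)$, which is a $\lambda$-contraction in the $\ell_1$ norm with $\xstar=0$. Run \eqref{eq:SA} from $(1,0)$ with deterministic stepsizes $\beta_i\in[0,1/2]$ and noise $(0,\sigma Z_{i+1})$, where the $Z_i$ are independent standard Gaussians. For $k\ge1$, every deterministic convex combination $\bar x$ of $x_0,\dots,x_k$ satisfies
\[
\EE\|\bar x\|^2\ge c\min\Big\{1,\frac{\sigma^2}{(1-\lambda)^3k}\Big\},
\]
where $c>0$ is an absolute constant.
\end{proposition}

\begin{proof}
Below, $c$ denotes positive absolute constants. The iterates satisfy
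\[
u_{i+1}=(1-\lambda'\beta_i)u_i+\lambda\beta_i|w_i|,\qquad w_{i+1}=(1-\beta_i)w_i+\sigma\beta_iZ_{i+1}.
\]
We use $1-s\ge e^{-2s}$ for $s\in[0,1/2]$. If $\sum_{i<k}\beta_i\le6/\lambda'$, then $u_k\ge e^{-12}$.

Otherwise put $m=\lceil1/\lambda'\rceil$. Working backwards from time $k$, form $m+1$ consecutive blocks, each with total stepsize in $[1,3/2]$. Number them chronologically, and let $n_j$ be the length of block $j$. By the Cauchy--Schwarz inequality, the squared stepsizes in block $j$ sum to at least $1/n_j$. So for $i$ in block $j+1$, the centered Gaussian $w_i$ has variance at least $e^{-12}\sigma^2/n_j$. The product of the factors $1-\lambda'\beta_i$ over all the blocks is at least $e^{-9}$. By Jensen's inequality,
\[
\EE u_k\ge c\sigma\sum_{j=1}^mn_j^{-1/2}\ge c\sigma m^{3/2}k^{-1/2}.
\]

In both cases $\EE u_k\ge c\min\{1,\sigma\lambda'^{-3/2}k^{-1/2}\}$. The right side is nonincreasing in $k$, so it also bounds $\EE u_i$ from below for every $i\le k$. Averaging and squaring completes the proof.
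\end{proof}

\section{Auxiliary Lemma}
\begin{lemma}\label{lem:median}
Let $v_1,\dots,v_q$ be adapted random vectors. Suppose that each lies in a fixed cube $B$ with conditional probability at least $3/4$ given the past. Then their coordinatewise median lies in $B$ with probability at least $1-e^{-q/8}$.
\end{lemma}

\begin{proof}
By the Azuma--Hoeffding inequality for indicators, the probability that at least $q/2$ of the vectors lie outside $B$ is at most $e^{-q/8}$. Otherwise, more than half of the values in each coordinate lie in the corresponding side of $B$, and so does their median.
\end{proof}

\end{document}
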